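# Robust makespan with budgeted uncertainty: a nearly tight ETH lower bound for approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the known algorithms for minimizing the makespan under budgeted uncertainty can be improved. For identical machines and any fixed budget $\Gamma\ge1$, we prove under the Exponential Time Hypothesis (ETH) that no $(1+\epsilon)$-approximation runs in time $2^{o(\epsilon^{-2}/\log(1/\epsilon))}$ times a polynomial. This matches the known approximation scheme up to a polylogarithmic factor in the exponent. It also separates the robust problem from the deterministic one, whose exponent is nearly linear in $1/\epsilon$. We complement the bound with a scheme whose running time on $n$ jobs is $n^{O(\epsilon^{-1}\log(\Gamma/\epsilon))}$ times a polynomial, which is again nearly optimal under ETH for fixed $\Gamma$. For unrelated machines, we show unconditionally that the extended formulation of Bougeret, Pessoa and Poss has integrality gap exactly 3.

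**Keywords** approximation schemes, Exponential Time Hypothesis, robust optimization, scheduling

## 1 Introduction

Assigning a set $J$ of $n$ jobs to a set $M$ of $m$ machines so as to minimize the largest load is among the oldest problems in scheduling. On identical machines it can be approximated within any factor $1+\epsilon$ in polynomial time [7], and the dependence of the running time on $\epsilon$ is now well understood. Much less is known about that dependence when the processing times are uncertain.

We consider the budgeted model of Bertsimas and Sim [1]. Job $j$ has a nominal time $\bar p_j$ and a deviation $\hat p_j$, and the processing times range over
$$U^\Gamma=\Big\{p:\ p_j=\bar p_j+\xi_j\hat p_j,\ \ \xi\in\{0,1\}^n,\ \ \sum_j\xi_j\le\Gamma\Big\}.$$
A schedule is evaluated in its worst scenario. Hence, the load of a machine is the total nominal time of its jobs plus their $\Gamma$ largest deviations. We write $P||U^\Gamma_p|C_{\max}$ for the problem on identical machines, and $R||U^\Gamma_p|C_{\max}$ for the problem on unrelated machines, where $\bar p$ and $\hat p$ also depend on the machine.

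Bougeret, Pessoa and Poss [3] began the study of these two problems. For identical machines they gave a 3-approximation and, for fixed $\Gamma$, a polynomial time approximation scheme (PTAS). For unrelated machines they rounded an extended formulation, losing a factor $O(\log m)$ in expectation. Bougeret, Jansen, Poss and Rohwedder [2] later placed the approximability of unrelated machines between 2 and 3. They also obtained the following result, where $|I|$ is the size of the instance.

**Theorem 1 (Bougeret, Jansen, Poss and Rohwedder [2])** *Problem $P||U^\Gamma_p|C_{\max}$ can be approximated within $1+\epsilon$ in time $2^{O(\epsilon^{-2}\log^6(1/\epsilon))}|I|^{O(1)}$, even when $\Gamma$ is part of the input.*

This running time results from inserting the $O(\epsilon^{-1}\log(1/\epsilon))$ machine types of [2] into the scheme of Jansen and Maack [11]. Its exponent is roughly the square of the deterministic one. Indeed, Jansen, Klein and Verschae [10] reached a nearly linear exponent for $P||C_{\max}$, and Jansen [9] recently obtained time $2^{O(\epsilon^{-1}\log(1/\epsilon))}+|I|^{O(1)}$.

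On the negative side, Chen, Jansen and Zhang [5] showed under ETH that $P||C_{\max}$ has no scheme with running time $2^{O((1/\epsilon)^{1-\eta})}|I|^{O(1)}$ for any $\eta>0$. To our knowledge, this inherited bound was the best one available for the robust problem. The recent tight bounds of Bringmann, Dürr and Węgrzycki [4] concern a different parameter, the number of machines.

Our main contribution is that, under ETH, the square cannot be avoided, even when a single job may deviate. In Section 2 we rule out, for every fixed $\Gamma\ge1$, the running time
$$2^{o(\epsilon^{-2}/\log(1/\epsilon))}\cdot|I|^{o(\epsilon^{-1}/\sqrt{\log(1/\epsilon)})}.\tag{1}$$
Both exponents in (1) are optimal up to polylogarithmic factors. For the first this follows from Theorem 1, and for the second from a new PTAS of degree $O(\epsilon^{-1}\log(\Gamma/\epsilon))$. We also settle the intermediate cases. Under ETH, for fixed $\Gamma$ and rational $\alpha\in(0,1]$, the best exponent on instances with at most $2^{(1/\epsilon)^\alpha}$ jobs is $(1/\epsilon)^{1+\alpha\pm o(1)}$.

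In Section 3 we prove that the formulation of [3] for unrelated machines has integrality gap 3 for every $\Gamma\ge1$. Thus, no analysis against that lower bound can beat the ratio of [2]. This is a limit of the formulation and not a hardness result.

The reduction behind (1) stores a formula of length $N$ in a schedule whose makespan is only $O(\sqrt{N\log N})$. Nominal times and deviations serve as the two coordinates of a grid, and the makespan grows with the side of the grid rather than with its area. The difficulty is that $N$ bits must then cross cuts made of about $\sqrt N$ cells. We transmit about $\sqrt N$ bits through each cell by encoding them in a number of jobs. The instance has $2^{O(\sqrt N)}$ jobs, few enough to list one by one.

Several ingredients have precedents. Large jobs that leave gaps to be filled exactly are used in [5], and identity (5) below plays the role of an induction on indices from that paper. Marx [15] used grids to bound the running time of approximation schemes. Large right-hand sides and multiplicities encode many bits in the lower bounds of Knop, Pilipczuk and Wrochna [13] for integer programming, and of Jansen, Ohnesorge and Pirotton [12] for high-multiplicity bin packing. Checking consistency by sorting is a classical device, see for instance [6].

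**Example for $P||U^\Gamma_p|C_{\max}$** Let $m=2$ and $\Gamma=1$, and let jobs $1,\dots,4$ have $(\bar p_j,\hat p_j)$ equal to $(8,1)$, $(7,2)$, $(3,1)$ and $(3,2)$. For the target makespan 12, jobs 1 and 2 both leave a gap of 3, and jobs 3 and 4 both have nominal time 3. Still, the schedule $\{1,3\},\{2,4\}$ has makespan 12, whereas $\{1,4\},\{2,3\}$ has makespan 13. The deviation thus acts as a second coordinate, which restricts the jobs that may fill a gap.

**Notations** For an integer $a$, let $[a]=\{0,\dots,a\}$ and $[a]^*=\{1,\dots,a\}$. The set of jobs that schedule $\sigma$ puts on machine $i$ is $\sigma_i$. The worst-case load of a set $X$ of jobs is $C(X)$, the makespan is $C(\sigma)=\max_iC(\sigma_i)$, and its minimum is $\mathrm{opt}$. Instances list every job explicitly. Logarithms are binary, $0<\epsilon\le1/2$, and the $o(\cdot)$ terms in (1) refer to $\epsilon\to0$.

The *length* of a 3-CNF formula is its number of literal occurrences. By repeating literals, we assume that each clause has exactly three. By the sparsification lemma [8], ETH implies that satisfiability of formulas of length $N$ cannot be decided in time $2^{o(N)}$.

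## 2 Approximating the makespan on identical machines

The goal of this section is the following theorem.

**Theorem 2** *Fix $\Gamma\ge1$. Unless ETH fails, no algorithm approximates $P||U^\Gamma_p|C_{\max}$ within $1+\epsilon$, for every given $\epsilon$, in time (1).*

We derive it from a reduction whose parameter $w$ trades the makespan against the number of jobs.

**Theorem 3** *Fix $\Gamma\ge1$. Given a 3-CNF formula $\varphi$ of length $N$ and an integer $1\le w\le\sqrt N$, one can construct in time $2^{O(w)}N^{O(1)}$ an instance of $P||U^\Gamma_p|C_{\max}$ with positive integer data, and an integer $\omega$, such that*
$$n=O(2^wN^2\log N),\qquad \omega=O\Big(\frac Nw\sqrt{\log N}\Big),$$
*and $\mathrm{opt}\le\omega$ if and only if $\varphi$ is satisfiable.*

The reduction goes through systems of equations drawn on a grid. We call two cells *close* if their rows differ by at most one and their columns differ by at most one.

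**Definition 1** A *local system* of side $\ell$, range $W$ and density $D$ consists of variables $x_v\in[W]$ for $v\in V$, equations $\sum_va_{ev}x_v=b_e$ with integer data for $e\in E$, and a cell of the grid $[\ell]^*\times[\ell]^*$ for every variable and every equation. We require that

- the cells of $e$ and $v$ are close whenever $a_{ev}\ne0$;
- each cell holds at most $D$ variables and equations in total;
- $1\le\sum_e|a_{ev}|\le D$ for each $v$;
- each equation, taken alone, has a solution in $[W]^V$.

### 2.1 From formulas to local systems

**Lemma 1** *There is an absolute constant $D$ with the following property. Given $\varphi$ and $w$ as in Theorem 3, one can construct in time $N^{O(1)}$ a local system of side $O((N/w)\sqrt{\log N})$, range $2^w$ and density $D$ that is feasible if and only if $\varphi$ is satisfiable.*

*Proof* Let $k=\lceil N/w\rceil\ge w$ and $L=\lceil\log N\rceil$, and give the variables of $\varphi$ distinct $L$-bit indices. We define orderings $\pi_0,\dots,\pi_L$ of the $N$ literal occurrences. Ordering $\pi_0$ lists them clause by clause. The *$t$-th bit* of an occurrence is the $t$-th least significant bit of the index of its variable. Ordering $\pi_t$ lists first the occurrences whose $t$-th bit is 0 and then the others, keeping the order of $\pi_{t-1}$ within each class. This is radix sort, so the occurrences of each variable are consecutive in $\pi_L$.

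*Layout.* Let $\ell=k\lceil\sqrt{L+1}\,\rceil$ and cut the grid into $k\times k$ tiles. Number $L+1$ of the tiles from 0 to $L$ along a snake, so that consecutive tiles share a side. In tile $t$, write the $N$ positions of $\pi_t$ in the first $w$ columns, $w$ positions per row, changing direction at each row. This takes $k$ rows, and consecutive positions receive close cells.

For each occurrence $o$ and each $t\in[L]$, the cell of $o$ in tile $t$ receives two variables $y^t_o,\tilde y^t_o$ and the equation $y^t_o+\tilde y^t_o=1$. Thus $y^t_o$ is binary. It stands for the truth value of the literal $o$.

*Clauses and consistency.* For a clause with consecutive occurrences $o,o',o''$ in $\pi_0$, the cell of $o'$ in tile 0 receives a new variable $s$ and the equation
$$y^0_o+y^0_{o'}+y^0_{o''}-s=1.$$
As $2^w\ge2$, a suitable $s$ exists exactly when one of the three literals is true.

For two occurrences $o,o'$ of the same variable that are consecutive in $\pi_L$, the cell of $o$ in tile $L$ receives the equation $y^L_o-y^L_{o'}=0$ if their signs agree, and $y^L_o+y^L_{o'}=1$ otherwise.

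Together with the conditions $y^{t-1}=y^t$ for $t\in[L]^*$, the equations written so far express that $\varphi$ is satisfiable. It remains to express these conditions locally.

*Blocks.* Fix $t\in[L]^*$ and $b\in\{0,1\}$. The occurrences whose $t$-th bit is $b$ appear in the same order in $\pi_{t-1}$ and $\pi_t$. Cut this list into blocks $X_1,X_2,\dots$ of $w$ consecutive members, the last block being possibly shorter. There are at most $k$ blocks.

Let $\tau\in\{t-1,t\}$. The *span* of a block in $\pi_\tau$ is the interval of positions from its first member to its last. The spans of different blocks are disjoint. Moreover, their first positions are at least $w$ apart, so they lie in different rows of tile $\tau$.

For each block, each $\tau\in\{t-1,t\}$ and each position $f$ of the span, we put in the cell of $f$ a new variable $z_f$ and the equation
$$z_f=\begin{cases}y^\tau_o&\text{if $f$ holds the last member $o$ of the block,}\\ 2z_{f+1}+y^\tau_o&\text{if $f$ holds another member $o$ of the block,}\\ z_{f+1}&\text{otherwise.}\end{cases}$$
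These equations determine the $z_f$ from $y^\tau$, and all resulting values lie in $[2^w-1]$. If $X_h=(o_0,o_1,\dots)$, the variable at the first position of its span, which we denote by $Z^\tau_h$, equals $\sum_j2^jy^\tau_{o_j}$. Binary expansions are unique, so $y^{t-1}$ and $y^t$ agree on $X_h$ if and only if $Z^{t-1}_h=Z^t_h$.

*Wires.* We join the cells of $Z^{t-1}_h$ and $Z^t_h$ by a walk with five straight legs, where coordinates are relative to the tiles:

1. along the row of $Z^{t-1}_h$ to column $h$ of tile $t-1$;
2. along that column to cell $(h,h)$ of tile $t-1$;
3. straight to cell $(h,h)$ of tile $t$;
4. along column $h$ of tile $t$ to the row of $Z^t_h$;
5. along that row to $Z^t_h$.

We put a new variable at each step of the walk. We then equate consecutive terms of the sequence formed by $Z^{t-1}_h$, the new variables and $Z^t_h$, placing each equation in the cell of one of its two variables. These equations can be satisfied exactly when $Z^{t-1}_h=Z^t_h$. Hence, the whole system is feasible if and only if $\varphi$ is satisfiable.

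*Density.* For a fixed pair $(t,b)$, legs with the same number lie in pairwise different rows or in pairwise different columns. A cell therefore meets at most one span and five legs for this pair. It is involved in at most four pairs $(t,b)$, since it belongs to a single tile. So each cell holds a bounded number of variables and equations. Each variable appears in a bounded, positive number of equations, with coefficients of absolute value at most 2. Finally, each equation taken alone has a binary solution. □

### 2.2 One deviation: from local systems to schedules

We now fix a local system of side $\ell$, range $W$ and constant density $D$, and construct an instance with $\Gamma=1$. We write $r(\cdot)$ and $c(\cdot)$ for the row and the column of an object placed on the grid. Let
$$d_v=\sum_e|a_{ev}|,\qquad A_e=\sum_v|a_{ev}|,\qquad \beta_e=b_e+W\sum_{v:\,a_{ev}<0}|a_{ev}|.$$
Equation $e$ can be rewritten as
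$$\sum_{v:\,a_{ev}>0}a_{ev}x_v+\sum_{v:\,a_{ev}<0}|a_{ev}|(W-x_v)=\beta_e.\tag{2}$$
Since it has a solution, $0\le\beta_e\le WA_e$.

**Pools.** The jobs are divided into *leaders* and *followers*. Each follower belongs to a *pool* and carries an integer *mark*. Every equation $e$ has two pools $e^+,e^-$, placed in its cell. Every variable $v$ has one pool $v^0$, placed in its cell.

| Pool | Number of followers | Marks |
|---|---|---|
| $e^+$ | $WA_e$ | $\beta_e$ have mark 1, the others have mark 0 |
| $e^-$ | $WA_e$ | $WA_e-\beta_e$ have mark 1, the others have mark 0 |
| $v^0$ | $2W$ | $W$ have mark $d_v$, the others have mark 0 |

Give the pools of each cell distinct numbers in $[2D]^*$. The *color* of a pool $q$ is the triple formed by its number, $r(q)\bmod3$ and $c(q)\bmod3$. We identify it with an integer $\kappa(q)\in[\chi-1]$, where $\chi=18D$. A pool is determined by its color and its cell.

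**Machines.** Every variable $v$ has two groups $M^+_v$ and $M^-_v$ of $W$ machines each. To describe the intended content of these machines, we give each of them $d_v+1$ *slots*, where slot $s$ asks for a pool $q_s$. One slot asks for $v^0$. In addition, for each equation $e$:

- if $a_{ev}>0$, each machine of $M_v^+$ has $a_{ev}$ slots asking for $e^+$, and each machine of $M_v^-$ has $a_{ev}$ slots asking for $e^-$;
- if $a_{ev}<0$, each machine of $M_v^+$ has $|a_{ev}|$ slots asking for $e^-$, and each machine of $M_v^-$ has $|a_{ev}|$ slots asking for $e^+$.

Let $S_i$ be the set of slots of machine $i$ and $v(i)$ its variable. Slots and followers inherit the color of their pool. The machines remain identical, as the slots only serve to define the leaders.

**Processing times.** Let
$$B=(D+1)^2,\qquad Q=B(D+2)\ell,\qquad \omega=4QB^\chi.$$
A follower of pool $q$ with mark $\mu$ has
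$$\bar p=QB^{\kappa(q)}+Bc(q)+\mu,\qquad \hat p=r(q).$$
For each machine $i$, define the gap
$$g_i=\sum_{s\in S_i}\big(QB^{\kappa(q_s)}+Bc(q_s)\big)+d_{v(i)},$$
and create one leader with
$$\bar p=\omega-g_i-r(v(i))-1,\qquad \hat p=r(v(i))+1.$$

The instance has $O(W\ell^2)$ jobs, and $\omega=O(\ell)$. Since $|S_i|\le D+1$ and $B(D+1)\ell+D<Q$, we have
$$g_i<Q\Big(1+\sum_{s\in S_i}B^{\kappa(q_s)}\Big)\le QB^\chi.\tag{3}$$
As $\ell+1\le Q$, every leader has nominal time greater than $\omega/2$.

**Observation 1** *Each pool has as many followers as there are slots asking for it. The total nominal time of the followers is $\sum_ig_i$.*

*Proof* Variable $v$ contributes $2W$ slots asking for $v^0$, and $W|a_{ev}|$ slots asking for each of $e^+$ and $e^-$. This proves the first claim. The second follows because the marks add up to $W\sum_eA_e+W\sum_vd_v=2W\sum_vd_v=\sum_id_{v(i)}$. □

**Definition 2** A schedule is *canonical* if each machine $i$ holds exactly its leader and one follower of pool $q_s$ for each $s\in S_i$, and the marks of these followers add up to $d_{v(i)}$.

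**Lemma 2** *A canonical schedule exists if and only if the local system is feasible.*

*Proof* Consider a machine of variable $v$ in a canonical schedule. Its follower from $v^0$ has mark 0 or $d_v$, and its other $d_v$ followers have marks 0 or 1. As the marks add up to $d_v$, there are two possibilities. Either the first follower has mark 0 and all others have mark 1, and we say that the machine is *on*. Or the first has mark $d_v$ and all others have mark 0, and the machine is *off*.

Pool $v^0$ has $W$ followers of mark 0, so exactly $W$ machines of $M_v^+\cup M_v^-$ are on. Let $x_v$ be the number of them in $M_v^+$, leaving $W-x_v$ in $M_v^-$. Counting the followers of mark 1 in $e^+$ gives (2). Hence $x$ solves the system.

Conversely, given a solution $x$, declare $x_v$ machines of $M_v^+$ and $W-x_v$ machines of $M_v^-$ to be on, and the others to be off. This requires $W$ followers of each mark from $v^0$. By (2), it requires $\beta_e$ followers of mark 1 from $e^+$. The number required from $e^-$ is
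$$\sum_{v:\,a_{ev}>0}a_{ev}(W-x_v)+\sum_{v:\,a_{ev}<0}|a_{ev}|x_v=WA_e-\beta_e.$$
These are the numbers available. By Observation 1, the followers of mark 0 fill exactly the remaining slots. □

**Lemma 3** *A schedule $\sigma$ satisfies $C(\sigma)\le\omega$ if and only if it is canonical after a renaming of the machines.*

*Proof* In a canonical schedule, the followers on machine $i$ have total nominal time $g_i$. Their pools are close to $v(i)$, so their deviations are at most $r(v(i))+1$, the deviation of the leader. Every load is therefore equal to $\omega$.

Suppose now that $C(\sigma)\le\omega$. No two leaders share a machine, so we may rename the machines in such a way that each holds its own leader. In the scenario where the leader of $i$ deviates, it takes time $\omega-g_i$. Hence, the followers on $i$ have total nominal time at most $g_i$. By Observation 1, this total is exactly $g_i$ on every machine. It follows that no follower on $i$ has a deviation above $r(v(i))+1$, since the load would otherwise exceed $\omega$.

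*Colors.* By (3) and integrality, the sum of $B^\kappa$ over the colors of the followers on $i$ is at most the same sum over the slots of $i$. We show by downward induction on $\kappa$ that every machine has as many followers as slots of color $\kappa$.

Assume that this holds for all larger colors. If a machine had more followers than slots of color $\kappa$, the first sum would exceed the second by at least $B^\kappa-(D+1)B^{\kappa-1}>0$. So no machine has an excess. By Observation 1, no machine has a deficit either.

We can thus match, on each machine, the followers with slots of the same color. Let $q'_s$ and $\mu_s$ be the pool and the mark of the follower matched with slot $s$. By Observation 1, the families $(q_s)$ and $(q'_s)$, taken over all slots of all machines, are equal as multisets. We must show that $q'_s=q_s$ for every $s$.

*Rows.* For $s\in S_i$, the bound on the deviations gives
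$$r(q'_s)\le r(v(i))+1\le r(q_s)+2.$$
The rows of $q'_s$ and $q_s$ are congruent modulo 3, so $r(q'_s)\le r(q_s)$. Both sides have the same sum over all slots. Hence $r(q'_s)=r(q_s)$ for every $s$.

*Columns.* Let $u_s=c(q'_s)-c(q_s)$, which is a multiple of 3. The followers on $i$ fill the gap exactly and the color terms cancel, so
$$B\sum_{s\in S_i}u_s+\Big(\sum_{s\in S_i}\mu_s-d_{v(i)}\Big)=0.$$
The term in parentheses has absolute value at most $D(D+1)<B$. Therefore
$$\sum_{s\in S_i}u_s=0\qquad\text{and}\qquad\sum_{s\in S_i}\mu_s=d_{v(i)}.\tag{4}$$
Using the equality of the two multisets, and then the first part of (4), we obtain
$$0=\sum_i\sum_{s\in S_i}\big(c(q'_s)^2-c(q_s)^2\big)=\sum_i\sum_{s\in S_i}\Big(u_s^2+2u_s\big(c(q_s)-c(v(i))\big)\Big).\tag{5}$$
Since $|c(q_s)-c(v(i))|\le1$, each term on the right is at least $u_s^2-2|u_s|$. It is zero if $u_s=0$ and positive otherwise, because then $|u_s|\ge3$. Hence all $u_s$ vanish.

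The pools $q'_s$ and $q_s$ have the same color and the same cell, so they coincide. With the second part of (4), this shows that $\sigma$ is canonical. □

### 2.3 Fixed $\Gamma$: the lower bound

*Proof (of Theorem 3)* For $\Gamma=1$, combine Lemmas 1, 2 and 3, with $W=2^w$ and $\ell=O((N/w)\sqrt{\log N})$.

For larger $\Gamma$, add $(\Gamma-1)m$ jobs with nominal time 1 and deviation $\omega$, and use the target $\omega'=\Gamma(\omega+1)-1$. A machine with at least $\Gamma$ new jobs has load above $\omega'$. A schedule meeting the target therefore puts exactly $\Gamma-1$ new jobs on each machine. All old deviations are at most $\omega$, so the load of such a machine is $(\Gamma-1)(\omega+1)$ plus the load of its old jobs under budget 1. Hence, the new instance meets $\omega'$ if and only if the old one meets $\omega$. □

*Proof (of Theorem 2)* Apply Theorem 3 with $w=\lfloor\sqrt N\rfloor$. The instance is built in time $2^{O(\sqrt N)}$ and has $\omega=O(\sqrt{N\log N})$. Choose $\epsilon$ with $1/\epsilon>\omega$ and $1/\epsilon=\Theta(\sqrt{N\log N})$. Loads are integers and $(1+\epsilon)\omega<\omega+1$, so a $(1+\epsilon)$-approximation decides whether $\varphi$ is satisfiable. Now
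$$\frac{\epsilon^{-2}}{\log(1/\epsilon)}=\Theta(N),\qquad\frac{\epsilon^{-1}}{\sqrt{\log(1/\epsilon)}}=\Theta(\sqrt N),\qquad\log|I|=O(\sqrt N).$$
The running time (1) is thus $2^{o(N)}$, contradicting ETH. □

### 2.4 Few jobs: a faster PTAS

The instances above have very many jobs compared with $1/\epsilon$. We show next that the lower bound needs this feature. The algorithm follows the dual approximation framework of [7]. It uses the deviations to order the jobs, so that it only has to count jobs by one rounded size at a time.

**Theorem 4** *For every $\Gamma\ge1$, problem $P||U^\Gamma_p|C_{\max}$ can be approximated within $1+\epsilon$ in time $n^{O(\epsilon^{-1}\log(\Gamma/\epsilon))}|I|^{O(1)}$.*

We may assume that $n\ge2$, $m\le n$ and $\mathrm{opt}>0$. Let $\delta=1/\lceil6/\epsilon\rceil$. We consider a guess of the makespan and scale it to 1. If $\bar p_j+\hat p_j>1$ for some $j$, the guess is rejected.

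Number the jobs by non-increasing deviation. The *heads* of a set $X$ are its first $\min(\Gamma,|X|)$ jobs, and the others are its *tails*. In $C(X)$, a head counts for $\bar p_j+\hat p_j$ and a tail counts for $\bar p_j$.

Let $G$ be the set of numbers $(\delta/\Gamma)(1+\delta)^a$ with $a\in[\lceil\log_{1+\delta}(\Gamma/\delta)\rceil]$, so that $|G|=O(\epsilon^{-1}\log(\Gamma/\epsilon))$. Call job $j$ *big* if $\bar p_j>\delta$, and *small* otherwise. Each job receives two rounded sizes:

- its head size $h_j$ is $\bar p_j+\hat p_j$ rounded up to $G$;
- its tail size $t_j$ is $\bar p_j$ rounded up to $G$ if $j$ is big, and rounded up to a positive multiple of $\delta/n$ if $j$ is small.

Small jobs satisfy $0<t_j\le\delta$. Let $\Omega$ be the set of triples $(H,F,s)$ where $H,F\in[n]^G$ and $s$ is a multiple of $\delta/n$ between 0 and $\delta n$.

**Definition 3** A *profile* is a triple $(H,F,s)\in\Omega$ such that

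- $\sum_{g\in G}H_g\le\Gamma$;
- if $\sum_{g\in G}H_g<\Gamma$, then $F=0$ and $s=0$;
- $\sum_{g\in G}g(H_g+F_g)+s\le1+3\delta$.

**Observation 2** *Let $C(X)\le1$. Let $H$ and $F$ count the heads and the big tails of $X$ by rounded size, and let $s$ be the total rounded size of its small tails. Then $(H,F,s)$ is a profile.*

Indeed, rounding costs at most a factor $1+\delta$, plus $\delta/\Gamma$ per head, plus $\delta/n$ per small tail.

We build a directed graph on the states $(j,i,H,F,s)\in[n]\times[m]\times\Omega$. In such a state, $j$ jobs have been read and $i$ machines have been opened. Vector $H$ counts the heads waiting for a machine, while $F$ and $s$ describe the room left for tails on the opened machines. The following arcs are present whenever their endpoint is a state.

- *Head:* increase $H_{h_{j+1}}$ by one, then increase $j$.
- *Tail:* decrease $F_{t_{j+1}}$ by one if job $j+1$ is big, or decrease $s$ by $t_{j+1}$ if it is small, then increase $j$.
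- *Opening:* for a profile $(H',F',s')$, move to $(j,i+1,H-H',F+F',s+s')$.

A path is *complete* if it leads from $(0,0,0,0,0)$ to $(n,m,0,0,0)$.

**Lemma 4** *If $\mathrm{opt}\le1$, a complete path exists. Any complete path yields a schedule with makespan at most $1+4\delta$.*

*Proof* Given a schedule of makespan at most 1, read each job as a head or a tail according to its role on its machine. Open each machine just after its last head, with the profile of Observation 2, and open the empty machines at the start. At all times, $H$ counts the heads already read whose machine is not open, and $F$ and $s$ account for the unread tails of the open machines. The path thus stays among the states and is complete.

Conversely, follow a complete path. At an opening, give the new machine waiting heads as prescribed by $H'$, places for big tails as prescribed by $F'$, and a reserve $s'$. Put each big tail in a free place of its size, which exists because $F$ remains nonnegative.

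When a small tail $j$ is read, we have $s\ge t_j>0$. Here $s$ is the sum, over the open machines, of the reserve minus the rounded size of the small tails received. Some open machine has therefore received less than its reserve, and we put $j$ there. No reserve is exceeded by more than $\delta$.

All jobs are assigned, since $H=0$ at the end. A machine that receives a tail has exactly $\Gamma$ heads, all of which precede its tails. Any other machine has at most $\Gamma$ jobs. The roles chosen along the path are thus the true roles, and each load is at most $1+3\delta+\delta$. □

*Proof (of Theorem 4)* The graph has size $n^{O(|G|)}$, so a complete path can be sought within the claimed time. With $p_{\max}=\max_j(\bar p_j+\hat p_j)$, we have $p_{\max}\le\mathrm{opt}\le np_{\max}$. We try the guesses $p_{\max}(1+\delta)^a$ for $a=0,1,\dots$ until one succeeds, which takes $O(\epsilon^{-1}\log n)$ trials. By Lemma 4, the resulting makespan is at most $(1+\delta)(1+4\delta)\mathrm{opt}\le(1+\epsilon)\mathrm{opt}$. □

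Theorems 3 and 4 together describe how the exponent grows with the number of jobs.

**Corollary 1** *Fix $\Gamma\ge1$ and a rational $\alpha\in(0,1]$, and consider the inputs with $n\le2^{(1/\epsilon)^\alpha}$. They can be approximated within $1+\epsilon$ in time $2^{O((1/\epsilon)^{1+\alpha}\log(1/\epsilon))}|I|^{O(1)}$. Unless ETH fails, this is impossible in time $2^{O((1/\epsilon)^{1+\alpha-\eta})}|I|^{O(1)}$ for any $\eta>0$.*

*Proof* The upper bound follows from Theorem 4. For the lower bound, apply Theorem 3 with $w=\lfloor N^{\alpha/(1+\alpha)}\rfloor$, and let $1/\epsilon=\lceil N^{1/(1+\alpha)}\rceil\lceil\log N\rceil$. For large $N$, we have $1/\epsilon>\omega$ and $\log n\le w+O(\log N)\le(1/\epsilon)^\alpha$. The supposed algorithm therefore applies and decides $\varphi$. Since $(1/\epsilon)^{1+\alpha-\eta}=o(N)$ and $\log|I|=O(\sqrt N)$, it does so in time $2^{o(N)}$. □

## 3 Bounding the makespan on unrelated machines

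Let $C_i(\nu)$ be the worst-case load of the job set $\nu$ on machine $i$. The relaxation $FP(\omega)$ of [3] has a variable $\lambda_{i\nu}\ge0$ for each pair with $C_i(\nu)\le\omega$, and the constraints
$$\sum_\nu\lambda_{i\nu}=1\quad(i\in M),\qquad\qquad\sum_i\sum_{\nu\ni j}\lambda_{i\nu}=1\quad(j\in J).$$
It yields the lower bound $LB=\min\{\omega:FP(\omega)\text{ is feasible}\}$. Without deviations, $FP(\omega)$ is the configuration LP of $R||C_{\max}$. We use two known facts about that deterministic problem.

- Lenstra, Shmoys and Tardos [14]: if a fractional assignment has all loads at most $\omega$ and uses only pairs with $p_{ij}\le\omega$, then some schedule has makespan at most $2\omega$.
- Verschae and Wiese [16]: for every $\eta>0$, there is an instance of $R||C_{\max}$ for which $FP(1)$ is feasible and $\mathrm{opt}\ge2-\eta$.

**Theorem 5** *For every $\Gamma\ge1$, the supremum of $\mathrm{opt}/LB$ over the instances of $R||U^\Gamma_p|C_{\max}$ with $LB>0$ is 3.*

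The upper bound is the argument of [2], applied to a fractional solution. The new part is Lemma 6.

**Lemma 5** *If $FP(\omega)$ is feasible, then $\mathrm{opt}\le3\omega$.*

*Proof* Let $p_{ij}=\bar p_{ij}+\hat p_{ij}$ if $\hat p_{ij}>\omega/\Gamma$, and $p_{ij}=\bar p_{ij}$ otherwise. A set $\nu$ with $C_i(\nu)\le\omega$ has fewer than $\Gamma$ jobs of the first kind. They can all deviate together, so $\sum_{j\in\nu}p_{ij}\le\omega$. The fractional assignment $x_{ij}=\sum_{\nu\ni j}\lambda_{i\nu}$ thus satisfies the hypothesis of [14], and some schedule has makespan at most $2\omega$ for $p$. The deviations omitted from $p$ add at most $\Gamma\cdot\omega/\Gamma$ to any machine. □

**Lemma 6** *For every $\Gamma\ge1$ and $\eta>0$, there is an instance for which $FP(1)$ is feasible and $\mathrm{opt}\ge3-\eta$.*

*Proof* Let $I_0$ be the instance of [16], with $n_0$ jobs and a solution $\lambda^0$ of $FP(1)$, and let $K=2n_0+1$. Every assignment not mentioned below is forbidden by giving it nominal time 3.

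A *cluster* consists of $K$ copies of $I_0$, whose machines we call *regular*, and one *spare* machine for each job $j$ of $I_0$. A copy of $j$ can run on the machines of its own copy of $I_0$ with the original times, or on the spare machine of $j$ with time 1. These jobs have no deviation.

The instance has $K$ clusters. In addition, for every set $S$ of $K$ regular machines, taken from any clusters, it has $K\Gamma$ *uncertain* jobs. They have nominal time 0 and deviation $1/\Gamma$ on the machines of $S$.

We first solve $FP(1)$. Each regular machine gives weight $1/K$ to the set of all uncertain jobs allowed on it, whose load is 1. It distributes the remaining weight $1-1/K$ according to $\lambda^0$. The spare machine of $j$ gives weight $1/K$ to each singleton formed by a copy of $j$ in its cluster. Every machine and every job then has total weight 1.

Consider now a schedule with makespan below 3, which uses no forbidden assignment. Call a regular machine *exposed* if it receives at least $\Gamma$ uncertain jobs. Every set of $K$ regular machines contains an exposed one, so at most $K-1$ regular machines are not exposed. Hence, in some cluster, all regular machines are exposed.

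Each spare machine of that cluster holds at most two jobs. As $2n_0<K$, one of its copies of $I_0$ is scheduled entirely on its own machines. One of these machines has nominal load at least $2-\eta$. Since it is exposed, its worst-case load is at least $3-\eta$. □

Theorem 5 follows from Lemmas 5 and 6.
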